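# Optimal Rates for PDE-Based Semi-Supervised Learning on Point Clouds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finitely many labels can be extended to a point cloud by estimating the density of the data and minimising a constrained, density-weighted $p$-Dirichlet energy with $p>d$. Crook, Hurst, Schönlieb, Thorpe and Zygalakis proved that this procedure is consistent. We determine the best possible rate. Let $d\ge2$ and $\beta=(p-d)/(p-1)$. On a smooth domain or a box, and for densities of Hölder smoothness $s>\beta$, the minimax error in estimating the minimiser from $n$ samples is of exact order $n^{-(s+\beta)/(2s+d)}$ in every $L^q$ norm, $1\le q\le\infty$. A kernel density estimate attains this rate. The proof rests on a stability estimate for the weighted $p$-Laplace equation in negative norms of the weight, which needs no assumption on the critical points of the solution.

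## 1 Introduction

In semi-supervised learning a large unlabelled sample is used to propagate a small number of labels. We consider fixed points $x_1,\dots,x_N$ in a domain $\Omega\subset\mathbb R^d$, carrying labels $y_1,\dots,y_N$, together with $n$ independent samples from an unknown density $\rho$. A standard approach minimises a $p$-Dirichlet energy on a geometric graph built from these points. For $p>d$ and suitable graph length scales, Slepčev and Thorpe [16] showed that the minimisers converge to the solution $u_\rho$ of

$$
\text{minimise }\int_\Omega|\nabla f|^p\rho^2\,dx\qquad\text{subject to } f(x_i)=y_i,\quad i=1,\dots,N. \tag{1.1}
$$

See also [8]. Crook et al. [6] proposed to bypass the graph and solve (1.1) with a density estimate $\rho_n$ in place of $\rho$. Their main theorem states that if $\rho_n$ is bounded and converges locally uniformly to $\rho$, then the minimisers converge locally uniformly. It is proved by $\Gamma$-convergence and gives no rate.

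Our objective is to find the exact rate. For $s$-Hölder densities with $s>\beta$ we show that it is

$$
n^{-\frac{s+\beta}{2s+d}},\qquad \beta=\frac{p-d}{p-1}. \tag{1.2}
$$

The upper bound holds uniformly up to the boundary and has no logarithmic factor. The lower bound holds for every estimator, including those based on graphs, and already in $L^1$ on a set that stays away from the labelled points. In particular $u_\rho$ can be estimated polynomially faster than $\rho$. For instance, the experiments in [6] use $p=3$ on the unit square. With $s=2$ the rate (1.2) is then $n^{-5/12}$, compared with $n^{-1/3}$ for the density.

Rates are known for several neighbouring problems: Lipschitz learning [1], Laplace learning with a growing number of labels [2], and $p$-Laplacian regularisation with a fidelity term [20]. The closest statistical results concern eigenfunctions of linear weighted Laplacians on closed manifolds. García Trillos, Li and Venkatraman [10] found the minimax rate in $H^1$. Chaubet and Divol [4] found the $L^q$ rate $n^{-(s+1)/(2s+d)}$ for $s\ge2$, $d\ge3$ and $2\le q<\infty$. They combine a plug-in estimator with stability in a negative norm, and we follow this strategy. We know of no earlier minimax result for (1.1).

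Two features separate (1.1) from the linear theory. First, the equation degenerates where $\nabla u_\rho=0$. The usual energy argument gives only $\|u_\rho-u_{\tilde\rho}\|_\infty\le C\|\rho-\tilde\rho\|_\infty^{2/p}$, and the equation is commonly linearised only around solutions without critical points, as in [3]. We handle the degeneracy with Hardy inequalities whose weights are built from the solution itself. Second, $u_\rho$ typically has a cusp $|x-x_i|^\beta$ at a labelled point. These cusps are the reason that the gain in (1.2) is $\beta$ rather than $1$.

Several of our tools are classical. The level set iterations go back to De Giorgi and Stampacchia [17]. Correctors and skew-symmetric flux correctors come from homogenisation [12]; see [5] for non-degenerate monotone operators. The weighted space for the linearised $p$-Laplacian and weighted second derivative estimates are used in [7]. Blow-up and Liouville arguments at isolated singularities are developed in [13, 9]. Our density estimate combines local polynomial kernels [19] with twicing [15].

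Section 2 contains the setting and the main results. We prove the stability estimates in Section 3, analyse the density estimate in Section 4, prove the lower bound in Section 5 and conclude in Section 6.

## 2 Setting and Main Results

### 2.1 Notation

We write $X=\{x_1,\dots,x_N\}$, $B_r=B(0,r)$ and $\|\cdot\|_q$ for the $L^q$ norm. We fix a smooth, radially non-increasing function $\vartheta$ with $\vartheta=1$ on $B_1$ and $\vartheta=0$ outside $B_2$, and put $\vartheta_{i,r}(x)=\vartheta((x-x_i)/r)$.

The constants $c,C>0$ may depend on $\Omega$, $p$, the labelled data, and the parameters $\Lambda,\alpha,s$ introduced below. They never depend on $n$, on the particular density, or on the parameters $L$ and $\epsilon$. We write $a\asymp b$ for $cb\le a\le Cb$.

### 2.2 Dirichlet Energies: Setup

**Definition 2.1.** Let $\rho$ be measurable and bounded above and below by positive constants. We denote by $u_\rho\in W^{1,p}(\Omega)$ the unique solution of (1.1). We do not require $\int\rho=1$. Multiplying $\rho$ by a positive constant does not change $u_\rho$.

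We measure perturbations of the density through their local averages. For $k\ge0$ let $\mathcal D_k$ be the family of dyadic cubes of side $2^{-k}$, and put $e_Q=|Q|^{-1}\int_{Q\cap\Omega}e$.

**Definition 2.2.** Let $\theta=(1-\beta)/2$. For $e\in L^\infty(\Omega)$ set

$$
a_k(e)=\max_{Q\in\mathcal D_k}\frac{|e_Q|}{(1+2^k\operatorname{dist}(Q,X))^{\theta}},
$$

$$
\|e\|_\sharp=\sum_{k\ge0}2^{-k\beta}a_k(e),\qquad 
\|e\|_\flat=\sum_{k\ge0}(k+1)2^{-k}\max_{Q\in\mathcal D_k}|e_Q|.
$$

Thus $\|\cdot\|_\sharp$ is a norm of order $-\beta$ concentrated at the labelled points, and $\|\cdot\|_\flat$ has order $-1$ up to a logarithm.

### 2.3 Stability for Dirichlet Energies

We use the following assumptions.

- **(A1)** $\Omega\subset\mathbb R^d$ is a bounded, connected, open set with Lipschitz boundary.
- **(A2)** $2\le d<p<\infty$, so that $0<\beta<1$.
- **(A3)** The points $x_1,\dots,x_N\in\Omega$ are distinct and the labels $y_i$ are not all equal.
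- **(A4)** Either $\partial\Omega$ is smooth or $\Omega$ is a rectangular box.

If all labels are equal then $u_\rho$ is constant and there is nothing to estimate. We fix $R\in(0,1/4]$ such that the closed balls $\overline B(x_i,4R)$ are disjoint and lie in $\Omega$.

The first result needs no regularity of the densities.

**Theorem 2.3 (Stability in the uniform norm).** *Assume (A1)–(A3). Let $\rho,\tilde\rho$ be measurable with values in $[1/\Lambda,\Lambda]$, and let $\delta=\|\rho-\tilde\rho\|_\infty>0$. Then*

$$
\|u_\rho-u_{\tilde\rho}\|_{L^\infty(\Omega)}\le C\delta\log(2+1/\delta).
$$

The second result exploits cancellation in $\tilde\rho-\rho$.

**Theorem 2.4 (Stability in negative norms).** *Assume (A1)–(A4), and let $\alpha\in(0,1)$ and $L\ge1$. Suppose that $\rho,\tilde\rho\ge1/\Lambda$ have $C^{0,\alpha}$ norm at most $\Lambda$ and Lipschitz constant at most $L$. If $e=\tilde\rho-\rho\neq0$, then*

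$$
\|u_\rho-u_{\tilde\rho}\|_{L^\infty(\Omega)}\le C\|e\|_\sharp+CL\|e\|_\flat\log\big(2+1/\|e\|_\flat\big).
$$

Since the dependence on $L$ is linear, the theorem can also be applied to smooth approximations of densities that are not Lipschitz.

### 2.4 Density Estimates: Setup

Let $s>0$ and $m=\lceil s\rceil-1$, and let $\mathbf m(z)$ be the vector of monomials of degree at most $m$. For $0<h\le1$ and $x,z\in\Omega$ define

$$
K_h(x,z)=\frac{\vartheta((x-z)/h)}{\int_\Omega\vartheta((x'-z)/h)\,dx'},\qquad
P_h(x,z)=h^{-d}\,\mathbf m(0)^\top \mathbf B_h(x)^{-1}(\vartheta\mathbf m)\Big(\frac{z-x}{h}\Big),
$$

where $\mathbf B_h(x)=h^{-d}\int_\Omega(\vartheta\,\mathbf m\mathbf m^\top)((z-x)/h)\,dz$. We have $\mathbf B_h\ge cI$, because $\Omega\cap B(x,h)$ contains a ball of radius $ch$. We identify kernels with integral operators on $\Omega$. Then $K_h$ preserves mass, and $P_h$ reproduces polynomials of degree at most $m$.

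**Definition 2.5.** Let $T_h=K_h+P_h-K_hP_h$. Given samples $\xi_1,\dots,\xi_n$, take $h=n^{-1/(2s+d)}$ and set

$$
\rho_n(x)=\frac1n\sum_{j=1}^nT_h(x,\xi_j),\qquad \hat u_n=u_{\max\{\rho_n,1/n\}}.
$$

At distance more than $4h$ from $\partial\Omega$, the function $\rho_n$ is an ordinary kernel density estimate.

### 2.5 Large Data Asymptotics

- **(B1)** $\Lambda>\max\{|\Omega|,|\Omega|^{-1}\}$, and $\Sigma$ is the set of probability densities $\rho\ge1/\Lambda$ on $\Omega$ that have an extension with $C^{m,s-m}(\mathbb R^d)$ norm at most $\Lambda$.
- **(B2)** The unlabelled points $\xi_1,\dots,\xi_n$ are independent with density $\rho\in\Sigma$.

Put $\Omega'=\bigcup_i\{R/2<|x-x_i|<3R\}$.

**Theorem 2.6 (Optimal convergence of minimisers).** *Assume (A1)–(A4) and (B1)–(B2), and let $s>\beta$. Then for all sufficiently large $n$,*

$$
\sup_{\rho\in\Sigma}\mathbb E\|\hat u_n-u_\rho\|_{L^\infty(\Omega)}\le Cn^{-\frac{s+\beta}{2s+d}}, \tag{2.1}
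$$

$$
\inf_{\hat u}\sup_{\rho\in\Sigma}\mathbb E\|\hat u-u_\rho\|_{L^1(\Omega')}\ge cn^{-\frac{s+\beta}{2s+d}}, \tag{2.2}
$$

*where the infimum is over all estimators. For $0<s\le\beta$, (2.1) holds with right hand side $Cn^{-2s/(2s+d)}\log^4n$, and (2.2) holds with $L^2(\Omega')$ in place of $L^1(\Omega')$.*

Since $\beta<1$, the matching bounds cover every $s\ge1$, for all $p>d\ge2$.

## 3 Stability of Minimisers

Let $W_X$ be the space of $W^{1,p}$ functions vanishing on $X$. The Morrey and Poincaré inequalities give

$$
\|\varphi\|_{C^{0,1-d/p}}\le C\|\nabla\varphi\|_p\qquad(\varphi\in W_X). \tag{3.1}
$$

For $\epsilon\in[0,1]$ let $J_\epsilon(q)=(\epsilon^2+|q|^2)^{(p-2)/2}q$. We use the standard inequalities

$$
\begin{aligned}
(J_\epsilon(q')-J_\epsilon(q))\cdot(q'-q)&\ge c(\epsilon+|q|+|q'|)^{p-2}|q'-q|^2,\\
|J_\epsilon(q')-J_\epsilon(q)|&\le C(\epsilon+|q|+|q'|)^{p-2}|q'-q|.
\end{aligned}\tag{3.2}
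$$

Let $1/\Lambda\le\rho\le\Lambda$, and let $u=u^\epsilon_\rho$ minimise $\int\rho^2(\epsilon^2+|\nabla f|^2)^{p/2}$ under the constraints in (1.1). Then

$$
\int\rho^2J_\epsilon(\nabla u)\cdot\nabla\varphi=0\qquad(\varphi\in W_X). \tag{3.3}
$$

By truncation, $\min y_i\le u\le\max y_i$. Comparison with a smooth interpolant gives $\|\nabla u\|_p\le C$. Morrey's inequality and (A3) give $\|\nabla u\|_p\ge c$. Write

$$
\omega=(\epsilon^2+|\nabla u|^2)^{1/2},\qquad V=\omega^{(p-2)/2}|\nabla u|.
$$

Taking $\varphi=\eta^2u$ in (3.3) and using the Cauchy–Schwarz inequality, we obtain

$$
\int\eta^2V^2\le C\int\omega^{p-2}|\nabla\eta|^2\qquad(\eta\in W_X). \tag{3.4}
$$

This is Caccioppoli's inequality for $u$. We shall use it as a Hardy inequality for $\eta$, which holds however degenerate $\omega$ is.

### 3.1 Stability in the Uniform Norm

*Proof of Theorem 2.3.* Take $\epsilon=0$, $u=u_\rho$, $\tilde u=u_{\tilde\rho}$ and $v=\tilde u-u$. For $k\ge0$ put

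$$
E(k)=\int_{\{v>k\}}(|\nabla u|+|\nabla\tilde u|)^{p-2}|\nabla v|^2.
$$

Test both equations (3.3) with $(v-k)_+$ and subtract. By (3.2),

$$
cE(k)\le\int_{\{v>k\}}(\rho^2-\tilde\rho^2)J_0(\nabla u)\cdot\nabla v,\qquad\text{so}\qquad E(k)\le C\delta^2\int_{\{v>k\}}V^2.
$$

In particular $E(0)\le C\delta^2$. For $\tau>0$, (3.4) gives

$$
E(k+\tau)\le C\frac{\delta^2}{\tau^2}\int(v-k)_+^2V^2\le C\frac{\delta^2}{\tau^2}E(k).
$$

If $\tau$ is a large constant multiple of $\delta$, then $E(j\tau)\le C2^{-j}$ for all $j\in\mathbb N$. Since $E(k)\ge\|\nabla(v-k)_+\|_p^p$, (3.1) yields $v\le Cj\delta+C2^{-j/p}$. Take $j=\lceil p\log_2(2+1/\delta)\rceil$, and then exchange $\rho$ and $\tilde\rho$. ∎

### 3.2 Reflection and Regularisation

For the rest of Section 3 we work under the hypotheses of Theorem 2.4.

We first remove the boundary. If $\Omega$ is a box, let $M$ be the flat torus made of $2^d$ reflected copies of $\overline\Omega$. If $\partial\Omega$ is smooth, let $M$ consist of two copies of $\overline\Omega$ glued along the boundary by means of boundary normal coordinates. In these coordinates the Euclidean metric is $dt^2+g_t$, and it extends as $dt^2+g_{|t|}$. In both cases $M$ is a closed, connected, smooth manifold with a Lipschitz metric $g$.

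We lift the densities and the labelled points to all copies and keep the same notation. The minimiser on $M$ is unique, hence invariant under the reflections. It is therefore the lift of the minimiser on $\Omega$. Formulas (3.1)–(3.4) hold on $M$.

From $|J_\epsilon(q)-J_0(q)|\le C\epsilon(1+|q|)^{p-2}$, (3.2) and (3.3) we get $\|\nabla(u_\rho^\epsilon-u_\rho)\|_p^{p-1}\le C\epsilon$. Hence

$$
\|u^\epsilon_\rho-u_\rho\|_\infty\le C\epsilon^{1/(p-1)}. \tag{3.5}
$$

Fix a finite cover of $M$ by coordinate balls in which $g$ is Lipschitz and uniformly elliptic, including the Euclidean balls $B(x_i,4R)$. We write $D$ for coordinate derivatives. Away from $X$, equation (3.3) reads

$$
\operatorname{div}\mathbf a(x,Du)=0,\qquad \mathbf a(x,q)=\rho^2\sqrt{\det g}\,(\epsilon^2+q\cdot g^{-1}q)^{\frac{p-2}2}g^{-1}q. \tag{3.6}
$$

We use the following known results. In (R1) and (R2), $w$ is a weak solution of (3.6) in a ball $B_{2r}$ with $r\le1$. The constants there depend on the coefficients only through their ellipticity and $C^{0,\alpha}$ bounds, and are uniform in $\epsilon\in[0,1]$.

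- **(R1)** If $w\ge0$, then $\sup_{B_r}w\le C(\inf_{B_r}w+\epsilon r)$ [18].
- **(R2)** For some $\alpha'>0$,
$$\sup_{B_r}|Dw|+r^{\alpha'}[Dw]_{C^{0,\alpha'}(B_r)}\le C(r^{-1}\operatorname{osc}_{B_{2r}}w+\epsilon).$$
This is [14, Theorem 1.7], applied to $(w(r\,\cdot)-w(0))/(\operatorname{osc}w+\epsilon r)$.
- **(R3)** Let $S$ be a continuous, uniformly elliptic matrix field on $U$. If $w\in H^2_{\rm loc}(U)$ is bounded and $S:D^2w\in L^q(U)$, where $2\le q<\infty$, then for $U'\subset\subset U$,
$$\|D^2w\|_{L^q(U')}\le C\big(\|w\|_{L^q(U)}+\|S:D^2w\|_{L^q(U)}\big).$$
The constant depends only on $q$, $U$, $U'$, and the ellipticity and modulus of continuity of $S$ [11, Theorem 9.11 and Lemma 9.16].

From now on $\epsilon\in(0,1]$ and $u=u_\rho^\epsilon$.

### 3.3 The Minimiser Near a Labelled Point

We need a Liouville theorem of the kind studied in [13, 9]. We include the short proof.

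**Lemma 3.1.** *Let $w\ge0$ be continuous on $\mathbb R^d$ and $p$-harmonic on $\mathbb R^d\setminus\{0\}$, with $w(0)=0$ and $\max_{\overline B_1}w=1$. Then $w=|x|^\beta$.*

*Proof.* Let $a(r)$ and $b(r)$ be the minimum and maximum of $w/r^\beta$ on $\partial B_r$. The function $|x|^\beta$ is $p$-harmonic away from $0$, so comparison in the punctured ball gives $a(r)|x|^\beta\le w\le b(r)|x|^\beta$ on $B_r$. Thus $a$ is non-increasing, $b$ is non-decreasing, and $b(1)=1$. Spheres are connected, so (R1) gives $b(r)\le Ca(r)$. The limits as $r\to\infty$ therefore satisfy $0<a_\infty\le b_\infty<\infty$. By (R2), $|\nabla w|\le C|x|^{\beta-1}$.

The non-negative function $w-a_\infty|x|^\beta$ is a difference of $p$-harmonic functions. It solves a linear equation in divergence form whose symmetric coefficient matrix has eigenvalues comparable to

$$
(|\nabla w|+a_\infty\beta|x|^{\beta-1})^{p-2}\asymp|x|^{(\beta-1)(p-2)}.
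$$

The linear Harnack inequality on annuli gives $b(r)-a_\infty\le C(a(r)-a_\infty)\to0$. Hence $a_\infty=b_\infty$, and the claim follows. ∎

The next lemma shows that the minimiser is non-degenerate wherever its gradient is large.

**Lemma 3.2.** *There are radii $r_i\in[0,R]$, depending on $\rho$ and $\epsilon$, such that*

$$
\omega(x)\asymp\Big(\frac{|x-x_i|}{r_i}\Big)^{\beta-1}\quad\text{if }0<|x-x_i|\le r_i,
$$

*and $\omega\le C$ at all other points of $M\setminus X$.*

*Proof.* Translate so that $x_i=0$.

*Step 1: a one-sided bound.* Let $H$ solve (3.6) in the whole ball $B_{2R}$, with $H=u$ on its boundary. By the maximum principle and (R2), $|\nabla H|\le C$ in $B_R$. Subtracting $y_i$ and changing signs if necessary, we may assume that $u(0)=0\le H(0)$.

The function $(H-u-H(0))_+$ vanishes on $\partial B_{2R}$ and at $0$, so it is a test function for both equations. By (3.2) it is zero. Therefore

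$$
u(x)\ge H(x)-H(0)\ge-C|x|\qquad\text{in }B_R. \tag{3.7}
$$

*Step 2: blow-up.* Put $\mu(r)=\max_{\overline B_r}|u|$ and $\tau=\min\{\beta/2,\,2^{-\beta}-1/2\}$. We claim that there are $A\ge1$ and $r_0\in(0,R]$, independent of $\rho$ and $\epsilon$, with the following property. If $r\le r_0$ and $\mu(r)\ge Ar$, then $w=u(r\,\cdot)/\mu(r)$ satisfies

$$
\|w-|x|^\beta\|_{L^\infty(B_1)}+\|\nabla(w-|x|^\beta)\|_{L^\infty(B_1\setminus B_{1/2})}\le\tau. \tag{3.8}
$$

Otherwise there is a sequence of such functions $w_k$ violating (3.8), along which $r\to0$ and $\mu(r)/r\to\infty$. They solve rescaled equations with regularisation parameter $\epsilon r/\mu(r)\to0$. Along a subsequence, the rescaled densities converge locally uniformly to a positive constant.

We have $|w_k|\le1$ on $B_1$. By (3.7), $w_k\ge-o(1)$ on every fixed ball. Applying (R1) to $w_k+1$ along chains of balls shows that $(w_k)$ is locally bounded on $\mathbb R^d$. Since $w_k(0)=0$, we may test with $\zeta^pw_k$ for any cut-off function $\zeta$. This bounds $(w_k)$ in $W^{1,p}_{\rm loc}(\mathbb R^d)$.

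By Morrey's inequality and (R2), a subsequence converges locally uniformly on $\mathbb R^d$ and in $C^1_{\rm loc}(\mathbb R^d\setminus\{0\})$. The limit satisfies the hypotheses of Lemma 3.1 and so equals $|x|^\beta$. This contradiction proves the claim.

*Step 3: conclusion.* Let $r_i$ be the largest $r\in[0,r_0]$ with $\mu(r)\ge Ar$. Then $\mu(r)\le Cr$ for $r_i\le r\le2R$. By (R2), $\omega\le C$ for $r_i<|x|\le R$. The same bound holds outside the balls $B(x_i,R)$, since $u$ is bounded.

Suppose that $r_i>0$. Inequality (3.8) implies $\mu(r/2)\ge\mu(r)/2$, so the condition $\mu(r)\ge Ar$ passes from $r$ to $r/2$. Hence (3.8) holds for every $r=2^{-j}r_i$, $j\ge0$. For these $r$ it gives

$$
\frac{x}{|x|}\cdot\nabla u\asymp\omega\asymp\frac{\mu(r)}r\qquad\text{on }\{r/2\le|x|\le r\}.
$$

The flux of $\rho^2J_\epsilon(\nabla u)$ through $\partial B_r$ is thus comparable to $r^{d-1}(\mu(r)/r)^{p-1}$. This flux does not depend on $r$, and $\mu(r_i)\asymp r_i$. Since $(d-1)/(p-1)=1-\beta$, we obtain $\mu(r)/r\asymp(r/r_i)^{\beta-1}$. ∎

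### 3.4 The Linearised Problem

Let $\mathcal H$ be the completion of $C_c^\infty(M\setminus X)$ in the norm given by

$$
\|\eta\|_{\mathcal H}^2=\int_M\omega^{p-2}|\nabla\eta|^2.
$$

**Lemma 3.3.** *For $\eta\in\mathcal H$,*

$$
\int_M\eta^2V^2+\sum_i\int_{B(x_i,r_i)}\frac{\omega^{p-2}\eta^2}{|x-x_i|^2}\le C\|\eta\|_{\mathcal H}^2, \tag{3.9}
$$

$$
\|\eta\|_{H^1(M)}\le C\epsilon^{1-p/2}\|\eta\|_{\mathcal H}. \tag{3.10}
$$

*Proof.* It suffices to consider $\eta\in C_c^\infty(M\setminus X)$. The first term of (3.9) is bounded by (3.4). For the second, use Lemma 3.2, the identity $(\beta-1)(p-2)+d-1=1-\beta$, and Hardy's inequality along each ray:

$$
\int_0^{r_i}\eta^2t^{-1-\beta}\,dt\le\frac4{\beta^2}\int_0^{r_i}|\eta'|^2t^{1-\beta}\,dt.
$$

For (3.10), the bound on $\nabla\eta$ follows from $\omega\ge\epsilon$. Next, $\int V^2\ge c$, and $V^2$ is dominated by the integrable function $C\operatorname{dist}(\cdot,X)^{\beta-d}$. So $\int\min\{V^2,C_0\}\ge c$ for a suitable constant $C_0$. The mean $\bar\eta$ of $\eta$ therefore satisfies

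$$
|\bar\eta|^2\le C\int\eta^2V^2+C\|\eta-\bar\eta\|_2^2.
$$

We conclude by (3.4) and Poincaré's inequality. ∎

Thus $\mathcal H\subset H^1(M)$, and $\mathcal H$ is stable under $\eta\mapsto(\eta-k)_+$ for $k\ge0$. It contains $W_X$, because $C_c^\infty(M\setminus X)$ is dense in $W_X$ and $\omega\in L^p$.

Let $X^*=\{x_i:r_i>0\}$. Near a point of $X\setminus X^*$ the function $\omega$ is bounded, and points have zero $H^1$ capacity since $d\ge2$. Hence $u$ solves (3.6) on $M\setminus X^*$, and $\mathcal H$ contains every $H^1$ function that vanishes near $X^*$.

On compact subsets of $M\setminus X^*$ the gradient is bounded, so (3.6) is uniformly elliptic with Lipschitz coefficients. Difference quotients give $u\in H^2_{\rm loc}(M\setminus X^*)$. In a chart, define a symmetric matrix $S$, a vector $b$ and a function $Z$ by

$$
\omega^{p-2}S=\partial_q\mathbf a(x,Du),\qquad \omega^{p-2}b=2\rho^{-1}\mathbf a(x,Du),\qquad Z=\omega^{(p-2)/2}|D^2u|.
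$$

Direct differentiation gives $cI\le S\le CI$ and

$$
|b|\le C|\nabla u|,\qquad|Db|\le C(L|\nabla u|+|D^2u|),\qquad|DS|+\frac{|D\omega|}\omega\le C\Big(L+\frac{|D^2u|}\omega\Big). \tag{3.11}
$$

The differentiated equation is

$$
\operatorname{div}\big(\omega^{p-2}S\,D\partial_ku+(\partial_{x_k}\mathbf a)(x,Du)\big)=0,\qquad|\partial_x\mathbf a|\le CL\omega^{p-2}|\nabla u|.
$$

Testing with $\psi^2\partial_ku$, summing over $k$ and using Young's inequality, we get

$$
\int\psi^2Z^2\le C\int V^2\big(|\nabla\psi|^2+L^2\psi^2\big) \tag{3.12}
$$

for every $\psi\in H^1$ that has compact support in the chart and vanishes near $X^*$.

For bounded $f$, let $v[f]\in\mathcal H$ be the solution of

$$
\int_M\rho^2J_\epsilon'(\nabla u)\nabla v\cdot\nabla\varphi=-2\int_M\rho f\,J_\epsilon(\nabla u)\cdot\nabla\varphi\qquad(\varphi\in\mathcal H). \tag{3.13}
$$

By the Lax–Milgram theorem it exists, is unique, and satisfies $\|v[f]\|_{\mathcal H}\le C\|fV\|_2$.

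**Lemma 3.4.** *As $\tau\to0$, the quotient $v_\tau=(u^\epsilon_{\rho+\tau e}-u)/\tau$ converges to $v[e]$ weakly in $L^2(M)$.*

*Proof.* Write $u_\tau=u^\epsilon_{\rho+\tau e}$. Subtracting the two equations (3.3) gives, for $\varphi\in W_X$,

$$
\int(\rho+\tau e)^2\,\frac{J_\epsilon(\nabla u_\tau)-J_\epsilon(\nabla u)}\tau\cdot\nabla\varphi=-\int(2\rho e+\tau e^2)J_\epsilon(\nabla u)\cdot\nabla\varphi.
$$

With $\varphi=v_\tau$, (3.2) yields $\|v_\tau\|_{\mathcal H}\le C$ and $\|\nabla u_\tau-\nabla u\|_p^p\le C\tau^2$.

Now fix $\varphi\in C_c^\infty(M\setminus X)$. The quotient on the left equals $A_\tau\nabla v_\tau$, where

$$
A_\tau=\int_0^1J_\epsilon'\big((1-t)\nabla u+t\nabla u_\tau\big)\,dt.
$$

On the support of $\varphi$, the matrices $A_\tau$ are uniformly bounded by (R2), and they converge in measure to $J_\epsilon'(\nabla u)$. So every weak limit point of $v_\tau$ in $\mathcal H$ solves (3.13) with $f=e$. Uniqueness and (3.10) complete the proof. ∎

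### 3.5 Correctors

For a bounded, compactly supported function $f$ on $\mathbb R^d$, let

$$
\kappa(f)=\sup_\gamma\|\gamma*f\|_{L^\infty(\mathbb R^d)},
$$

where $\gamma$ ranges over the kernels that are homogeneous of degree $1-d$ and have $C^1$ norm at most one on the unit sphere. For $f$ supported in a chart, we compute $\kappa(f)$ in coordinates.

**Lemma 3.5.** *Let $0<r\le1$. Let $\phi$ be supported in a fixed compact part of a chart, with support of diameter at most $Cr$, and suppose that $|\phi|+r|D\phi|\le C$. Then $\kappa(e\phi)\le C\|e\|_\flat$. If the support lies within distance $Cr$ of $X$, then also*

$$
\kappa(e\phi)\le C\sum_{k:\,2^{-k}\le r}2^{-k}(2^kr)^\theta\log(2^{k+1}r)\,a_k(e). \tag{3.14}
$$

*Proof.* Call $\psi$ a bump at scale $\ell\le1$ if its support has diameter at most $C\ell$ and $|\psi|+\ell|D\psi|\le C$. Consider first a bump on $\mathbb R^d$. Let $\mathsf E_k$ denote averaging over the cubes of $\mathcal D_k$, and let $k_0$ be the least $k$ with $2^{-k}\le\ell$. Then

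$$
\psi=\mathsf E_{k_0}\psi+\sum_{k>k_0}(\mathsf E_k-\mathsf E_{k-1})\psi.
$$

The term of index $k$ is constant on each cube of $\mathcal D_k$, is bounded by $C2^{-k}/\ell$, and vanishes outside the $C\ell$-neighbourhood of $\operatorname{supp}\psi$. Hence

$$
\Big|\int_\Omega e\psi\Big|\le C\ell^{d-1}\sum_{k:\,2^{-k}\le\ell}2^{-k}\max_Q|e_Q|, \tag{3.15}
$$

where the maximum is over the cubes $Q\in\mathcal D_k$ in that neighbourhood.

The same bound holds for the coordinate integral of $e$ against a bump in a chart. Indeed, $\psi(\det g)^{-1/2}$ restricts on each copy of $\overline\Omega$ to a Lipschitz function, and this function extends to a bump at scale $\ell$ on $\mathbb R^d$.

For fixed $x$, a dyadic partition of unity centred at $x$ gives

$$
\gamma(x-\cdot)\phi=\sum_{j\ge0}\ell_j^{1-d}\psi_j,\qquad \ell_j=2^{-j}r,
$$

where $\psi_j$ is a bump at scale $\ell_j$ supported in $\operatorname{supp}\phi$. Apply (3.15) to each term. A given $k$ occurs for at most $1+\log_2(2^kr)\le k+1$ values of $j$, which proves the first claim. If the support lies within distance $Cr$ of $X$, every cube involved satisfies $|e_Q|\le C(2^kr)^\theta a_k(e)$. This gives (3.14). ∎

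**Lemma 3.6.** *Let $\phi,\zeta$ be smooth, compactly supported in one chart, and zero near $X^*$. Suppose that $0\le\zeta\le1$ and that $\zeta=1$ on $\operatorname{supp}\phi$. Put*

$$
\kappa=\kappa(e\phi),\qquad W=\zeta Z+(L\zeta+|\nabla\zeta|)V.
$$

*Then $v[e\phi]=\chi+z$, where $|\chi|\le C\kappa\zeta\omega$ and $z\in\mathcal H$ satisfies*

$$
\|(\pm z-k)_+\|_{\mathcal H}^2\le C\kappa^2\int_{\{\pm z>k\}}W^2\qquad(k\ge0). \tag{3.16}
$$

*Proof.* Put $f=e\phi$. For a constant positive definite matrix $S_0$, let

$$
\gamma_{S_0}(x)=\frac{S_0^{-1}x}{|\partial B_1|\sqrt{\det S_0}\,(x\cdot S_0^{-1}x)^{d/2}},\qquad Y(x;S_0)=(\gamma_{S_0}*f)(x).
$$

Since $f$ is Lipschitz, $Y$ is $C^1$ in both arguments. For $cI\le S_0\le CI$ we have $|Y|+|\partial_{S_0}Y|\le C\kappa$.

The kernel $\gamma_{S_0}$ is the gradient of the fundamental solution of $\operatorname{div}(S_0D\,\cdot)$. Hence $D_xY$ is symmetric and $\operatorname{div}_x(S_0Y)=f$. With the convention $(\operatorname{div}\Xi)_j=\sum_k\partial_k\Xi_{jk}$, it follows that for every constant vector $b_0$,

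$$
-S_0D_x(b_0\cdot Y)+fb_0=\operatorname{div}_x\big(b_0\otimes S_0Y-S_0Y\otimes b_0\big). \tag{3.17}
$$

Now take $Y=Y(x;S(x))$ and define

$$
\chi=-\zeta\,b\cdot Y,\qquad \Xi=\zeta\omega^{p-2}(b\otimes SY-SY\otimes b),\qquad F=\omega^{p-2}(S\,D\chi+fb)-\operatorname{div}\Xi.
$$

Both $\chi$ and $\Xi$ are in $H^1$ and are supported in $\operatorname{supp}\zeta$. In particular $\chi\in\mathcal H$, and $|\chi|\le C\kappa\zeta\omega$.

Expand $F$ by the chain rule. By (3.17) and $\zeta f=f$, the terms containing $D_xY$ cancel against $\omega^{p-2}fb$. In every remaining term the derivative falls on $\zeta$, $b$, $\omega$ or $S$, including the argument $S$ of $Y$. By (3.11) and $|\nabla u|\le\omega$,

$$
|F|\le C\kappa\,\omega^{p-2}\big(\zeta|D^2u|+(L\zeta+|\nabla\zeta|)|\nabla u|\big)=C\kappa\,\omega^{(p-2)/2}W.
$$

As $\Xi$ is skew-symmetric, $\int\operatorname{div}\Xi\cdot D\varphi\,dx=0$ for all $\varphi\in H^1$. Hence $z=v[e\phi]-\chi$ solves

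$$
\int_M\rho^2J_\epsilon'(\nabla u)\nabla z\cdot\nabla\varphi=-\int F\cdot D\varphi\,dx\qquad(\varphi\in\mathcal H).
$$

The choice $\varphi=(\pm z-k)_+$ gives (3.16). ∎

### 3.6 Stability in Negative Norms

**Proposition 3.7.** *For every integer $j\ge1$ we can write $v[e]=v'+v''$ with*

$$
\|v'\|_\infty\le C\|e\|_\sharp+CjL\|e\|_\flat,\qquad\|v''\|_2\le C2^{-j}\epsilon^{1-p/2}L\|e\|_\flat.
$$

*Proof.* Fix a smooth partition of unity $(\phi_a)$ subordinate to the charts. Fix cut-off functions $\zeta_a$ in the same charts with $\zeta_a=1$ on $\operatorname{supp}\phi_a$. We apply Lemma 3.6 to two families of pairs.

The *inner* pairs are indexed by $x_i\in X^*$ and $r\in\{r_i/8,r_i/16,\dots\}$:

$$
\phi=\vartheta_{i,r}-\vartheta_{i,r/2},\qquad\zeta=\vartheta_{i,2r}-\vartheta_{i,r/4}.
$$

The finitely many *outer* pairs are

$$
\phi=\phi_a\Big(1-\sum_{x_i\in X^*}\vartheta_{i,r_i/8}\Big),\qquad\zeta=\zeta_a\Big(1-\sum_{x_i\in X^*}\vartheta_{i,r_i/16}\Big).
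$$

The functions $\phi$ are non-negative and sum to one on $M\setminus X^*$. Since $V\in L^2$, we have $v[e]=\sum v[e\phi]$ with convergence in $\mathcal H$.

*Part 1: inner pairs.* Let $U=\{r/4<|x-x_i|<4r\}$ and $G=(r/r_i)^{\beta-1}$, so that $1\le G\le r^{\beta-1}$. By Lemma 3.2, $\omega\asymp G$ on the larger annulus $\{r/8<|x-x_i|<8r\}$. The oscillation of $u$ there is at most $CGr$. By (R2), after rescaling this annulus to unit size, $S$ has a bounded Hölder norm.

Equation (3.6) gives $|S:D^2u|\le CLG$ on the larger annulus. The rescaled form of (R3), with $q=4d$, therefore yields

$$
\|W\|_{L^{4d}(U)}\le Cr^{1/4}G^{p/2}(r^{-1}+L).
$$

By the Sobolev inequality on $U$ and (3.9), every $\eta\in\mathcal H$ satisfies

$$
\|\eta\|^2_{L^{2d/(d-1)}(U)}\le Cr\int_U\big(|\nabla\eta|^2+r^{-2}\eta^2\big)\le CrG^{2-p}\|\eta\|_{\mathcal H}^2.
$$

Take $\eta=(z-k)_+$ and put $\nu(k)=r^{-d}|U\cap\{z>k\}|$. Combining the last two bounds with (3.16) and Hölder's inequality, we find

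$$
(k'-k)^2\,\nu(k')^{1-\frac1d}\le C\kappa^2G^2(1+rL)^2\,\nu(k)^{1-\frac1{2d}}\qquad(k'>k\ge0).
$$

Stampacchia's lemma [17, Lemme 4.1] states the following. If a non-increasing $\nu\ge0$ satisfies $\nu(k')\le(A/(k'-k))^{a}\nu(k)^{1+a'}$ for all $k'>k\ge0$, where $a,a'>0$, then $\nu$ vanishes at $C(a,a')A\nu(0)^{a'/a}$.

Since $\nu(0)\le C$, we obtain $\nu(k)=0$ for $k=C\kappa G(1+rL)$. The function $W$ vanishes outside $U$, so (3.16) then gives $z\le k$ on all of $M$. The same argument applies to $-z$. Including $\chi$, we have shown that

$$
\|v[e\phi]\|_\infty\le C\kappa(e\phi)\,(r^{\beta-1}+Lr^\beta).
$$

We sum over $r$ using Lemma 3.5. The terms containing $L$ contribute at most $CL\|e\|_\flat$. For each label, the other terms contribute at most

$$
C\sum_k2^{-k\beta}a_k(e)\sum_{r\ge2^{-k}}(2^kr)^{\beta+\theta-1}\log(2^{k+1}r)\le C\|e\|_\sharp,
$$

because the radii form a geometric sequence and $\beta+\theta<1$.

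*Part 2: outer pairs.* Applying Lemma 3.5 separately to $\phi_a$ and to each $\phi_a\vartheta_{i,r_i/8}$ gives $\kappa\le C\|e\|_\flat$. On $\operatorname{supp}\zeta$ we have $\omega\le C$. Hence $|\chi|\le C\|e\|_\flat$, and $V^2\le C\omega^{p-2}$ on $\operatorname{supp}\zeta$.

Moreover $|\nabla\zeta|\le C$, except on the annuli $\{r_i/16\le|x-x_i|\le r_i/8\}$, where $|\nabla\zeta|\le C/|x-x_i|$. In particular $\int|\nabla\zeta|^2\le C$. Apply (3.12) with $\psi=\zeta$ and with $\psi=\zeta\eta$, and use (3.9). This gives

$$
\int W^2\le CL^2,\qquad\int\eta^2W^2\le CL^2\|\eta\|_{\mathcal H}^2\quad(\eta\in\mathcal H).
$$

We now repeat the iteration of Section 3.1 with $E(k)=\|(z-k)_+\|_{\mathcal H}^2$. By (3.16), $E(0)\le CL^2\|e\|_\flat^2$ and

$$
E(k+\tau)\le C\frac{\|e\|_\flat^2}{\tau^2}\int(z-k)_+^2W^2\le C\frac{L^2\|e\|_\flat^2}{\tau^2}E(k).
$$

If $\tau$ is a large constant multiple of $L\|e\|_\flat$, then $E(j\tau)\le4^{-j}E(0)$. The same holds for $-z$. By (3.10),

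$$
\|(|z|-j\tau)_+\|_2\le C2^{-j}\epsilon^{1-p/2}L\|e\|_\flat.
$$

Let $v''$ be the sum of $\operatorname{sgn}(z)(|z|-j\tau)_+$ over the outer pairs, and let $v'=v[e]-v''$. ∎

*Proof of Theorem 2.4.* Every density $\rho+te$, $t\in[0,1]$, satisfies the hypotheses of the theorem. Lemma 3.4 and Proposition 3.7 therefore hold at each of them with the same constants. For $f\in L^2(M)$, the mean value theorem applied to $t\mapsto\int u^\epsilon_{\rho+te}f$ gives

$$
\Big|\int(u^\epsilon_{\tilde\rho}-u^\epsilon_\rho)f\Big|\le C\big(\|e\|_\sharp+jL\|e\|_\flat\big)\|f\|_1+C2^{-j}\epsilon^{1-p/2}L\|e\|_\flat\|f\|_2.
$$

Let $f$ be the normalised indicator of an arbitrary ball of radius $\epsilon$. By (3.1), $u^\epsilon_{\tilde\rho}-u^\epsilon_\rho$ is bounded in $C^{0,1-d/p}$. Together with (3.5), this yields

$$
\|u_{\tilde\rho}-u_\rho\|_\infty\le C\|e\|_\sharp+CL\|e\|_\flat\big(j+2^{-j}\epsilon^{1-\frac{p+d}2}\big)+C\epsilon^{\lambda},
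$$

where $\lambda=\min\{1-d/p,\,1/(p-1)\}$. Choose $\epsilon^\lambda=\min\{\|e\|_\flat,1/2\}$ and $j=\lceil\frac{p+d}2\log_2(1/\epsilon)\rceil$. ∎

## 4 Convergence of Density Estimates

In this section we prove the upper bounds in Theorem 2.6. Put $\sigma=\min\{s,1\}$. By construction, $T_h(x,z)=0$ for $|x-z|>4h$, and

$$
|\nabla_x^jT_h(x,z)|\le Ch^{-d-j}\quad(j=0,1,2),\qquad I-T_h=(I-K_h)(I-P_h). \tag{4.1}
$$

We also use the elementary bounds

$$
\sum_k2^{-k\beta}\min\{1,2^kh\}\le Ch^\beta,\qquad\sum_k(k+1)2^{-k}\min\{1,2^kh\}\le Ch\log^2(2/h). \tag{4.2}
$$

### 4.1 The Bias

**Lemma 4.1.** *Let $\rho\in\Sigma$ and $\bar\rho_h=T_h\rho$. Then*

$$
\|\bar\rho_h-\rho\|_\infty\le Ch^s,\qquad\|\nabla\bar\rho_h\|_\infty\le Ch^{\sigma-1},\qquad\|\bar\rho_h\|_{C^{0,\sigma}}\le C.
$$

*Moreover, for all sufficiently small $h$,*

$$
\|u_{\bar\rho_h}-u_\rho\|_\infty\le Ch^{s+\beta}+Ch^{s+\sigma}\log^3(2/h). \tag{4.3}
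$$

*Proof.* Taylor's theorem gives $\|(I-P_h)\rho\|_\infty\le Ch^s$, and the first bound follows from (4.1). Since $T_h1=1$,

$$
\nabla\bar\rho_h(x)=\int_\Omega\nabla_xT_h(x,z)(\rho(z)-\rho(x))\,dz,
$$

which gives the second. The third follows by using the first for points more than $h$ apart, and the second for closer points.

For $Q\in\mathcal D_k$, the factorisation in (4.1) gives

$$
\int_{Q\cap\Omega}(\rho-\bar\rho_h)=\int_\Omega(\mathbf 1_Q-K_h^*\mathbf 1_Q)\,(I-P_h)\rho.
$$

Each $K_h(\cdot,z)$ is a probability density on $\Omega$ supported in $\overline B(z,2h)$. So the first factor is bounded by one, and it vanishes at distance more than $2h$ from $\partial Q$. Therefore

$$
|(\rho-\bar\rho_h)_Q|\le Ch^s\min\{1,2^kh\}. \tag{4.4}
$$

The function $e=\bar\rho_{h/2}-\bar\rho_h$ satisfies the same bound. By (4.2),

$$
\|e\|_\sharp\le Ch^{s+\beta},\qquad\|e\|_\flat\le Ch^{s+1}\log^2(2/h).
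$$

Apply Theorem 2.4 with $\alpha=\sigma/2$ and $L=Ch^{\sigma-1}$, noting that $t\mapsto t\log(2+1/t)$ is increasing. It shows that $\|u_{\bar\rho_{h/2}}-u_{\bar\rho_h}\|_\infty$ is bounded by the right hand side of (4.3). Sum this estimate over the bandwidths $h,h/2,h/4,\dots$. The corresponding minimisers converge uniformly to $u_\rho$ by Theorem 2.3, which proves (4.3). ∎

### 4.2 The Fluctuation

*Proof of the upper bounds in Theorem 2.6.* Let $h=n^{-1/(2s+d)}$, so that $(nh^d)^{-1/2}=h^s$. Put $e=\rho_n-\bar\rho_h$.

Let $Q\in\mathcal D_k$ and $\ell=\max\{2^{-k},h\}$. Then $e_Q$ is the centred empirical mean of the function

$$
z\mapsto|Q|^{-1}\int_{Q\cap\Omega}T_h(x,z)\,dx.
$$

This function is bounded by $C\ell^{-d}$, and its support has measure at most $C\ell^d$. Fix $q>\max\{2,d/\theta\}$. Rosenthal's inequality and $d\ge2$ give

$$
\mathbb E|e_Q|^q\le C\big((n\ell^d)^{-q/2}+(n\ell^d)^{1-q}\big)\le C\big(h^s\min\{1,2^kh\}\big)^q.
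$$

Since $q\theta>d$, the sum $\sum_{Q\in\mathcal D_k}(1+2^k\operatorname{dist}(Q,X))^{-q\theta}$ is bounded uniformly in $k$. Bounding the maximum in $a_k(e)$ by an $\ell^q$ sum, we get $\mathbb E\,a_k(e)\le Ch^s\min\{1,2^kh\}$. By (4.2),

$$
\mathbb E\|e\|_\sharp\le Ch^{s+\beta}. \tag{4.5}
$$

For large $n$ we have $nh^d\ge\log n$. Apply Bernstein's inequality to $e_Q$ for the $O(n)$ cubes of side at least $h$ that meet $\Omega$. Apply it also to $e$ and $h\nabla e$ on a sufficiently fine net of polynomial cardinality; by (4.1), these bounds extend from the net to $\Omega$. We obtain an event of probability at least $1-1/n$ on which

$$
\|e\|_\infty+h\|\nabla e\|_\infty\le Ch^s\sqrt{\log n},\qquad\max_{Q\in\mathcal D_k}|e_Q|\le Ch^s\min\{1,2^kh\}\sqrt{\log n} \tag{4.6}
$$

for all $k$. For cubes of side less than $h$, the second bound follows from the first.

On this event, and for large $n$, both $\rho_n$ and $\bar\rho_h$ are at least $1/(2\Lambda)$, so $\hat u_n=u_{\rho_n}$. Both are bounded in $C^{0,\sigma/2}$ and have Lipschitz constant at most $L=Ch^{\sigma-1}\sqrt{\log n}$. By (4.2), $\|e\|_\flat\le Ch^{s+1}\log^{5/2}n$. Theorem 2.4 gives

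$$
\|\hat u_n-u_{\bar\rho_h}\|_\infty\le C\|e\|_\sharp+Ch^{s+\sigma}\log^4n.
$$

Off this event the error is at most $\max y_i-\min y_i$. With (4.3) and (4.5), we conclude that

$$
\mathbb E\|\hat u_n-u_\rho\|_\infty\le Ch^{s+\beta}+Ch^{s+\sigma}\log^4n+C/n.
$$

If $s>\beta$, then $\sigma>\beta$ and the first term dominates. If $s\le\beta$, then $\sigma=s$ and the second term dominates. ∎

**Remark 4.2.** The uniform bounds on $\bar\rho_h-\rho$ and $\rho_n-\bar\rho_h$ do not use (A4). On any Lipschitz domain, Theorem 2.3 therefore gives $\mathbb E\|\hat u_n-u_\rho\|_\infty\le Cn^{-s/(2s+d)}\log^{3/2}n$.

## 5 Optimality of the Rate

We perturb the uniform density in small balls around the labelled points, and show that the effect is felt at a fixed distance from them.

*Proof of the lower bounds in Theorem 2.6.* Let $h=n^{-1/(2s+d)}$, with $n$ so large that $h<R/8$. Put $\psi=\sum_i\vartheta_{i,h}$ and $\delta=\tau h^s$, where $\tau>0$ is a small constant. Let $\rho^{(0)}$ and $\rho^{(1)}$ be the probability densities proportional to $1$ and to $1+\delta\psi$. Let $u_0$ and $u_1$ be the corresponding minimisers, and put $v=u_1-u_0$.

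*Step 1: reduction to two densities.* The $C^{m,s-m}$ norm of $\delta\psi$ is at most $C\tau$, so both densities lie in $\Sigma$ for small $\tau$. Their $\chi^2$ divergence is at most $C\delta^2h^d=C\tau^2/n$. The divergence between the laws of the two samples is then at most $\exp(C\tau^2)-1$.

Fix $\tau$ so small that the total variation distance between these laws is at most $1/2$. Le Cam's two point argument [19, Chapter 2] gives, for every estimator and every seminorm,

$$
\max_{j=0,1}\mathbb E_{\rho^{(j)}}\|\hat u-u_j\|\ge\tfrac14\|v\|. \tag{5.1}
$$

*Step 2: the change in energy.* Put $w_0=1$, $w_1=(1+\delta\psi)^2$ and $E_j=\int_\Omega w_j|\nabla u_j|^p$. For $r\le R$, the function $f_r=\sum_iy_i\vartheta_{i,r}$ satisfies the constraints. Testing (3.3) with $u_j-f_r$ gives

$$
E_j=\int_\Omega w_jJ_0(\nabla u_j)\cdot\nabla f_r. \tag{5.2}
$$

Let $I=\sum_i\int_{B(x_i,h)}|\nabla u_1|^p$. By (5.2) with $r=h/2$ and Hölder's inequality,

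$$
c\le E_1\le CI^{(p-1)/p}h^{(d-p)/p}.
$$

Hence $I\ge ch^\beta$. Since $u_0$ minimises the unweighted energy,

$$
E_1-E_0\ge\int_\Omega(w_1-w_0)|\nabla u_1|^p\ge2\delta I\ge ch^{s+\beta}. \tag{5.3}
$$

*Step 3: the change in the minimiser.* Both $u_0$ and $u_1$ are bounded and $p$-harmonic in the annuli $\{R/4<|x-x_i|<4R\}$. By (R2), the weight $\varpi=(|\nabla u_0|+|\nabla u_1|)^{p-2}$ is at most $C$ on $\Omega'$.

Fix $\zeta\in C_c^\infty(\Omega')$ with $\zeta=1$ on the support of $\nabla f_R$. Testing both equations with $\zeta^2v$ and using (3.2), we obtain

$$
\int\zeta^2\varpi|\nabla v|^2\le C\int_{\Omega'}v^2.
$$

On the support of $\nabla f_R$ we have $w_1=w_0=1$. Thus (5.2) with $r=R$ gives

$$
E_1-E_0=\int\big(J_0(\nabla u_1)-J_0(\nabla u_0)\big)\cdot\nabla f_R\le C\int\zeta^2\varpi|\nabla v|\le C\|v\|_{L^2(\Omega')}.
$$

By (5.3), $\|v\|_{L^2(\Omega')}\ge ch^{s+\beta}$. Together with (5.1), this proves the $L^2$ lower bound for every $s>0$.

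*Step 4: the $L^1$ bound.* Let $s>\beta$. The function $e=\delta\psi$ satisfies $|e_Q|\le Ch^s\min\{1,2^kh\}$ for $Q\in\mathcal D_k$. Apply Theorem 2.4 to the densities $1$ and $1+\delta\psi$, with $\alpha=\sigma/2$ and $L=Ch^{\sigma-1}$. By (4.2), it gives $\|v\|_\infty\le Ch^{s+\beta}$. Therefore

$$
\|v\|_{L^1(\Omega')}\ge\frac{\|v\|^2_{L^2(\Omega')}}{\|v\|_\infty}\ge ch^{s+\beta},
$$

and (2.2) follows from (5.1). ∎

## 6 Conclusions and Future Work

With a suitable kernel, the plug-in scheme of [6] is minimax optimal for $s>\beta$. The optimal bandwidth has the same order as for pointwise density estimation, but the error in the minimiser is smaller by a factor $h^\beta$. The rate is decided by the uncertainty in the density within distance of order $h$ of the labelled points.

For $s=\beta$ our bounds differ by a logarithmic factor. For $s<\beta$ they differ by a power of $n$, and the minimax rate remains open. We have also assumed that $\Omega$ is known. Whether (1.2) can be attained on general Lipschitz domains, on unknown domains, or by a graph-based method is left for future work.
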